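# Sharp error bounds for the parallel Padé approximation of the exponential of Hermitian and sectorial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Padé approximant $R_{m,n}$ of the exponential, with $m<n$, whose value at a matrix is obtained from $n$ independent linear systems. For negative semidefinite Hermitian matrices, the error equals the scalar error at the leftmost eigenvalue whenever the spectral radius is at most $(m+n)(m+n+1)/(2(n-m))$. We then treat matrices whose numerical range lies in a sector of half-angle $\theta$ about the negative axis, under the condition $\cos\theta\ge(n-m)/(m+n+1)$, which is asymptotically necessary. For large $n$ and $\theta$ bounded away from $\pi/2$, we determine the worst error over normal matrices with a given norm bound. Without a norm bound, it is $\frac{m!}{n!}\big(\frac{n-m}{2e\cos\theta}\big)^{n-m}(1+O(1/n))$, uniformly in $m$. For fixed $\theta$, non-normality costs only a factor that tends to $1$ as $n-m$ and the norm bound both grow. The best choice of $m$ gives a worst error asymptotic to $(1+2\cos\theta)^{-n-1/2}$.

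**Key words.** Matrix exponential, parallel computing, Padé approximation, partial fraction decomposition, truncation error, numerical range.

## 1. Introduction

Linear evolution problems $u'=Au$ are often solved by replacing $\exp(A)$ with a rational function of $A$ [12]. When the poles are simple, partial fractions split the work into shifted linear systems that can be solved simultaneously [6]. The number $n$ of poles is then the number of independent tasks, and one wants to know what accuracy it guarantees.

Hecht, Kaber, Perrin, Plagne and Salomon [8] analyze this method for the Padé approximant $R_{0,n}$, with $n$ even. Their Theorem 3.2 concerns a negative Hermitian matrix of spectral radius $\varrho(A)$, and states that
$$
\|\exp(A)-R_{0,n}(A)\|_2\le R_{0,n}(-\varrho(A))-e^{-\varrho(A)}\qquad\text{if } n>2\varrho(A). \tag{1.1}
$$
It rests on the fact that the scalar error has a single maximum, which they locate in $[-n-2,-n/2]$.

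Uniform scalar bounds go back to Cody, Meinardus and Varga [1], who proved the bound $2^{-n}$ for $R_{0,n}$ on the negative half-axis. The closest work to ours is that of Saff, Varga and Ni [18]. They obtained the bound $2^{m-n}/\binom nm$ for $R_{m,n}$, showed that it gives the correct geometric rate when $m/n$ converges, and found the best rate $1/3$ for $m\sim n/3$. They also deduced geometric convergence in certain sectors. Saff and Varga found pole-free sectors [16] and the asymptotic behavior of the approximants when $m/n$ converges [17]; see also [4] for $m=n$.

For a non-normal matrix, scalar estimates are usually transferred through the numerical range $W(A)$. Crouzeix and Palencia [3] proved that
$$
\|f(A)\|_2\le(1+\sqrt2)\max_{W(A)}|f| \tag{1.2}
$$
for $f$ holomorphic near $W(A)$. The constant has recently been lowered to $2$ by Lorist and Schwenninger [11] and, independently, by Jin. Even when $W(A)$ is replaced by a sector, the best constant valid for all $f$ can exceed $1$: it is $\sqrt2$ for a quarter plane [15].

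We extend (1.1) to all $m<n$ and to non-Hermitian matrices, and we evaluate the resulting bounds. Set
$$
d=n-m,\qquad \sigma=m+n+1,\qquad S_\theta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\},\qquad M_\theta=\frac{m!}{n!}\Big(\frac{d}{2e\cos\theta}\Big)^{d}.
$$
We call $\theta\in[0,\pi/2)$ *admissible* if $\cos\theta\ge d/\sigma$. Our results are the following.

- For negative Hermitian matrices and every $m<n$, the analogue of (1.1) holds when $2d\varrho(A)\le\sigma(\sigma-1)$. It can fail when $2d\varrho(A)>\sigma(\sigma+1)$.
- Let $\theta$ be admissible and bounded away from $\pi/2$, and let $n$ be large. For normal matrices with $W(-A)\subset S_\theta$ and $\|A\|_2\le\rho$, the worst error is the scalar error at one boundary point, which we locate. For $\rho=\infty$, it equals $(1+O(1/n))M_\theta$, uniformly in $m$.
- For fixed $\theta$, the same bound holds without normality, up to a factor $1+O(\min(\rho,d)^{-1/4})$ in place of the constant of (1.2).
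- For fixed $\theta<\pi/2$, the worst error over all matrices with $W(-A)\subset S_\theta$, minimized over $m$, is asymptotic to $(1+2\cos\theta)^{-n-1/2}$.

Already for $\theta=0$, the constant $M_0$ is smaller than the bound of [18] by the factor $d^de^{-d}/d!\sim(2\pi d)^{-1/2}$. All optimality statements refer to the Padé table. Best rational approximants converge faster [7]; see [19] for reciprocals of polynomials and [20] for one repeated pole.

Section 2 contains the scalar estimates. Section 3 states and proves the matrix theorems. Section 4 selects the numerator degree.

## 2. The scalar case

Let $0\le m<n$. We work in the variable $y=-z$. A prime denotes $d/dy$. A dot denotes $y\,d/dy$, which is the derivative in $t$ along a ray $y=e^{t+i\theta}$.

### 2.1. Roots of the denominator

Classically, $R_{m,n}(-y)=P(y)/D(y)$, where
$$
P(y)=\int_0^\infty e^{-v}v^n(v-y)^m\,dv,\qquad D(y)=\int_0^\infty e^{-v}v^m(y+v)^n\,dv=\sum_{k=0}^n\binom nk(m+n-k)!\,y^k .
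$$
Since $e^yP(y)$ is the second integral taken over $(-y,\infty)$, the error satisfies
$$
E(y):=(-1)^m\big(R_{m,n}(-y)-e^{-y}\big)=\frac{N(y)}{D(y)},\qquad N(y)=y^\sigma\int_0^1e^{-vy}v^n(1-v)^m\,dv .
$$
The Taylor coefficients of $D$ and of $e^yN=\sum_{j\ge0}\frac{n!(m+j)!}{j!(\sigma+j)!}y^{\sigma+j}$ obey the same recurrence $(k+1)(k+1-\sigma)c_{k+1}=(k-n)c_k$. Both functions therefore solve
$$
yu''-(y+\sigma-1)u'+nu=0. \tag{2.1}
$$
Their Wronskian is a multiple of $y^{\sigma-1}e^y$, and its behavior at $0$ gives
$$
F:=E'+E=\frac{m!\,n!\,y^{\sigma-1}}{D^2}. \tag{2.2}
$$
As $D(0)\ne0$, the Wronskian does not vanish at the roots $\zeta_1,\dots,\zeta_n$ of $D$. These roots are thus simple, each is a pole of $E$, and
$$
R_{m,n}(z)=\sum_{j=1}^n\frac{a_j}{z+\zeta_j},\qquad a_j=(-1)^m\frac{m!\,n!\,\zeta_j^{m+n}}{D'(\zeta_j)^2}. \tag{2.3}
$$

Put $U=\dot D/D$ and $\Lambda=\dot N/N$. Equation (2.1) becomes
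$$
\dot U=U(\sigma-U)-y(n-U),\qquad \dot\Lambda=\Lambda(\sigma-\Lambda)-y(\Lambda-m). \tag{2.4}
$$
With $X_+=2\Lambda+y-\sigma$, $X_-=y+\sigma-2U$ and $V=y^2-2dy+\sigma^2$, we obtain
$$
\pm2\dot X_\pm+X_\pm^2=V,\qquad L:=\frac{\dot E}{E}=\Lambda-U=\frac{X_++X_-}2-y. \tag{2.5}
$$
If $\theta$ is admissible and $y\in S_\theta$ has modulus $r>0$, then
$$
\operatorname{Re}\frac Vy\ \ge\ \Big(r+\frac{\sigma^2}r\Big)\cos\theta-2d\ \ge\ \Big(r+\frac{\sigma^2}r\Big)\Big(\cos\theta-\frac d\sigma\Big)\ \ge\ 0. \tag{2.6}
$$

The location of the roots described in the next proposition is essentially due to Saff and Varga [16, 17]. We give short proofs because we need the sign of $\operatorname{Re}X_-$ and uniformity in $m$. The first proof uses Hille's Green transform [9].

**Proposition 2.1.**

(a) *If $\theta$ is admissible, then $D\ne0$ and $\operatorname{Re}X_->0$ in $S_\theta$.*

(b) *Fix $\theta\in(0,\pi/2)$ and $b>0$. For $n$ large enough, $D$ has a root in $S_\theta$ for every $m$ such that $d/\sigma\ge\cos\theta+b$.*

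*Proof.* (a) The claim is clear at $y=0$. The function $\phi=y^{-\sigma/2}e^{-y/2}D$ satisfies $X_-=-2y\phi'/\phi$ and $(y\phi')'=V\phi/(4y)$. Integrate by parts along the half-line $z=y+s$, $s\ge0$, which stays in $S_\theta$:
$$
-y\phi'(y)\overline{\phi(y)}=\int_0^\infty\Big(z|\phi'(z)|^2+\frac{V(z)}{4z}|\phi(z)|^2\Big)ds .
$$
By (2.6), the right side has positive real part. Both claims follow.

(b) Otherwise there is a sequence with $n\to\infty$, $d/\sigma\to\lambda>\cos\theta$, and no root in $S_\theta$. The functions
$$
\frac{D'(\sigma z)}{D(\sigma z)}=\frac1\sigma\sum_j\frac1{z-\zeta_j/\sigma}
$$
are locally bounded in the interior of $S_\theta$, so a subsequence converges to a holomorphic function $u$. By (2.1),
$$
(2zu-z-1)^2=z^2-2\lambda z+1 .
$$
If $\lambda<1$, the right side has a simple zero inside $S_\theta$, which is impossible. If $\lambda=1$, then $u\equiv1$ or $u\equiv1/z$. But comparing coefficients gives $D'\le D$ and $yD'\le nD$ for $y>0$. Hence $u\le\min(1,1/z)$ for $z>0$, a contradiction. ∎

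### 2.2. The error on the half-axis

The following statement extends [8, Proposition 2.4] to every $m<n$. For $m=0$, it reduces the length of the localization interval from $n/2+2$ to $1+1/n$.

**Proposition 2.2.** *There is $\xi_0>0$ such that $E$ is strictly increasing on $[0,\xi_0]$ and strictly decreasing on $[\xi_0,\infty)$. Moreover,*
$$
\sigma(\sigma-1)\le2d\,\xi_0\le\sigma(\sigma+1).
$$

*Proof.* For $y>0$ we have $0<U<n$, and we claim that
$$
U(1-U/n)\le\dot U\le U,\qquad \Lambda-\sigma\le\dot\Lambda\le0. \tag{2.7}
$$
The Cauchy–Schwarz inequality, applied to the integrals defining $D$ and $N$, gives $(n-1)D'^2\le nDD''$ and the log-convexity of $N(y)/y^\sigma$. These are the two lower bounds.

For the upper bounds we use Prékopa's theorem [14]: integrating a log-concave function in one variable leaves a log-concave function of the other. Applied to the integral defining $D$, it shows that $D$ is log-concave, so $\dot U\le U$. Applied to
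$$
N(e^t)=e^{\sigma t}\int_{-\infty}^0\exp(-e^{t+s})\,e^{(n+1)s}(1-e^s)^m\,ds,
$$
it gives $\dot\Lambda\le0$.

Thus $L=\Lambda-U$ decreases strictly from $\sigma$ to $-d$. This proves the first assertion.

At $y=\xi_0$, let $u=U=\Lambda$ and $b=\sigma-2u$. Subtracting and adding the equations (2.4), we get
$$
\dot U-\dot\Lambda=y(1-b),\qquad 2dy=\sigma^2-b^2-2\dot U-2\dot\Lambda .
$$
The first identity and (2.7) show that $b<1$.

*Upper bound.* By (2.7), $2dy\le\sigma(\sigma+1)+b-b^2-2\dot U$. This is enough if $b\le0$. If $0<b<1$, then $n/2\le u\le n-b/2$, and so
$$
2\dot U\ge2u(1-u/n)\ge b-\frac{b^2}{2n}\ge b-b^2 .
$$

*Lower bound.* If $b\ge0$, then (2.7) gives $2dy\ge\sigma(\sigma-1)+b-b^2\ge\sigma(\sigma-1)$. If $b<0$, then $u>\sigma/2$ and $0<n-u<d/2$. The inequality $\dot U\le U$ and (2.4) now give
$$
y\ge u\Big(1+\frac m{n-u}\Big)\ge\frac\sigma2\Big(1+\frac{2m}d\Big)=\frac{\sigma(\sigma-1)}{2d}. \qquad∎
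$$

### 2.3. The error on a sector

Fix $\alpha<\pi/2$, and let $\theta\le\alpha$ be admissible. In this subsection, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\alpha$. We write $f\asymp g$ if $f=\lambda g$ with $c\le\lambda\le C$. Let
$$
y=re^{i\theta}=x+i\eta,\qquad r=e^t,\qquad p=\sqrt V\ \ (\operatorname{Re}p\ge0),\qquad \ell=p-y,
$$
$$
r_\theta=e^{t_\theta}=\frac{(\sigma^2+d^2\tan^2\theta)\cos\theta}{2d},\qquad \kappa(r)=\frac{r\sigma^2}{(\sigma+r)^2}.
$$
Then $r_\theta\asymp\sigma^2/d\ge\sigma$ and $\kappa(r_\theta)\asymp d$. We shall compare $E$ with the elementary function
$$
\mathcal E(y)=\frac{m!}{n!}\Big(\frac{d+\ell}{2e}\Big)^d e^{\ell}\Big(\frac{\sigma-\ell}{\sigma+\ell}\Big)^{\sigma}. \tag{2.8}
$$
This is the Liouville–Green approximation [13] attached to (2.1), and asymptotic formulas of this kind appear in [4, 17]. Our task is to make the comparison uniform in $m$ and $r$, and precise enough to locate the maximum.

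**Lemma 2.3.** *On the whole ray,*
$$
\operatorname{Re}p\ge c|p|,\qquad |\sigma-r|\le|p|\le\sigma+r,\qquad \operatorname{Re}\ell\asymp d\,\frac{r_\theta-r}{\sigma+r}. \tag{2.9}
$$
*There is $\delta=\delta(\alpha)\in(0,1]$ such that*
$$
|p|\asymp\sigma+r,\qquad -\operatorname{Re}\dot\ell\asymp\kappa(r)\qquad\text{for }t\le t_\theta+3\delta. \tag{2.10}
$$
*Finally, $|\mathcal E(r_\theta e^{i\theta})|=M_\theta$.*

*Proof.* By (2.6), wherever $p\neq0$,
$$
|\arg p-\theta/2|\le\pi/4. \tag{2.11}
$$
Both roots of $V$ have modulus $\sigma$. The first two claims in (2.9) follow, and so does $\operatorname{Re}p+x\asymp\sigma+r$.

From $p^2=(y-d)^2+\sigma^2-d^2$ we get $\operatorname{Re}p\,\operatorname{Im}p=\eta(x-d)$ and $|\operatorname{Im}p|\le\eta$. Therefore
$$
\big((\operatorname{Re}p)^2-x^2\big)\Big(1+\frac{(\operatorname{Im}p)^2}{x^2}\Big)=\operatorname{Re}V-x^2+(x-d)^2\tan^2\theta=\frac{2d}{\cos\theta}(r_\theta-r).
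$$
The second factor on the left lies in $[1,\cos^{-2}\alpha]$. This proves the last claim in (2.9).

Let $r\le r_\theta$. Then $\operatorname{Re}p\ge x$, so $|p|\ge\max(x,|\sigma-r|)\ge c(\sigma+r)$. Put $\omega=\ell+d$. We have
$$
\operatorname{Re}\omega\asymp d+d\,\frac{r_\theta-r}{\sigma+r}\asymp\frac{\sigma^2}{\sigma+r},\qquad \operatorname{Im}\omega=-\eta\,\frac{\operatorname{Re}\omega}{\operatorname{Re}p}.
$$
Hence $-\theta\le\arg\omega\le0$. Since $\dot\ell=-y\omega/p$, we deduce from (2.11) that
$$
|\dot\ell|\asymp\kappa(r),\qquad |\arg(-\dot\ell)|\le\alpha/2+\pi/4<\pi/2 .
$$
This is (2.10) for $t\le t_\theta$.

As $|\dot V|\le2r(\sigma+r)$, the estimate $|p|\asymp\sigma+r$ persists on a further $t$-interval of fixed length. On that interval the logarithmic derivative of $\dot\ell$, namely $1-y/p-\dot p/p$, is bounded. So (2.10) extends to $t_\theta+3\delta$ for a small $\delta$.

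At $r=r_\theta$ we have $\operatorname{Re}p=x$, whence $\ell=-id\tan\theta$. Substitution in (2.8) gives $M_\theta$. ∎

Set $h(t)=\log|E(e^{t+i\theta})|$ and $t_1=t_\theta+2\delta$.

**Proposition 2.4.** *There is $n_0=n_0(\alpha)$ such that the following holds for all $n\ge n_0$, all $m<n$ and all admissible $\theta\le\alpha$.*

(a) *For $t\le t_1$, we have $|E|=(1+O(1/n))|\mathcal E|$ and $-\ddot h\asymp\kappa(r)$.*

(b) *On $(-\infty,t_1]$, the function $\dot h$ decreases from $\sigma$ and vanishes at one point $t_*=\log\xi_\theta$. This point satisfies $|t_*-t_\theta|\le\delta$, and*
$$
\xi_\theta=r_\theta+O(1/d),\qquad |E(\xi_\theta e^{i\theta})|=(1+O(1/n))M_\theta .
$$

(c) *For $t\ge t_1$, we have $h(t)\le h(t_*)-c\,d\,(t-t_*)$.*

For $\theta=0$, the point $\xi_\theta$ is the one of Proposition 2.2.

*Proof.* We use the following consequence of variation of constants. If $2\dot Z=-bZ+f$ on $[t',t]$ and $\operatorname{Re}b>0$, then
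$$
|Z(t)|\le|Z(t')|\exp\Big(-\frac12\int_{t'}^t\operatorname{Re}b\Big)+\sup_{[t',t]}\frac{|f|}{\operatorname{Re}b}. \tag{2.12}
$$
The same estimate holds backward in $t$ when $2\dot Z$ is replaced by $-2\dot Z$. Throughout, $\sigma\asymp n$ is large.

*Step 1: a rough bound on the whole ray.* The ray may pass through a zero of $V$, so we regularize $p$. Let $\lambda=\sigma^{1/3}$ and $p_1=\sqrt{V+\lambda y}$. By (2.6), $p_1$ satisfies (2.11), and $|p_1|^2\ge\max(\lambda r,|V|)$. The function $Z=X_--p_1$ is bounded as $t\to+\infty$, and
$$
-2\dot Z=-(X_-+p_1)Z-\lambda y+2\dot p_1 .
$$
Proposition 2.1(a) gives $\operatorname{Re}(X_-+p_1)\ge c|p_1|$. Also $|\dot p_1|\le Cr(\sigma+r)/|p_1|$ and $|p_1-p|\le C\lambda r/|p_1|$. Applying (2.12) backward from $+\infty$, we obtain
$$
|X_--p|\le C\sup_{r>0}\Big(\frac{\lambda r}{|p_1|}+\frac{r(\sigma+r)}{|p_1|^2}\Big)\le C\sigma^{2/3}. \tag{2.13}
$$
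In the last step we used $|p_1|^2\ge\lambda r$ for $\sigma/2\le r\le2\sigma$, and $|p_1|\ge c(\sigma+r)$ elsewhere.

*Step 2: a precise bound.* We distinguish two cases.

- In case A, $d/\sigma\le\frac12\cos\alpha$, and we set $J=\mathbb R$.
- In case B, $d/\sigma>\frac12\cos\alpha$, so $d\asymp r_\theta\asymp\sigma$. We set $J=(-\infty,t_\theta+3\delta]$.

By (2.6) in case A and (2.10) in case B, we have $\operatorname{Re}p\asymp|p|\asymp\sigma+r$ on $J$. Define
$$
g=\frac{\dot p}p=\frac{y(y-d)}V,\qquad q=\frac{2\dot g-g^2}{2p},\qquad \widetilde X_\pm=p\mp g+q,\qquad w=\frac r{(\sigma+r)^3}.
$$
On $J$, the functions $g,\dot g,\ddot g$ are $O(r/(\sigma+r))$, and $q,\dot q$ are $O((\sigma+r)w)$. Expanding the square, we find
$$
f_\pm:=\pm2\dot{\widetilde X}_\pm+\widetilde X_\pm^2-V=\pm2\dot q\mp2gq+q^2=O((\sigma+r)w).
$$
By (2.5), the functions $Z_\pm=(X_\pm-\widetilde X_\pm)/w$ satisfy
$$
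\pm2\dot Z_\pm=-\big(X_\pm+\widetilde X_\pm\pm2\dot w/w\big)Z_\pm-f_\pm/w .
$$
Here $|\dot w/w|\le2$ and $f_\pm/w=O(\sigma+r)$.

Consider first $Z_+$. It is bounded as $t\to-\infty$, because $X_+$ and $\widetilde X_+$ are holomorphic at $y=0$ and both equal $\sigma$ there. As long as $|wZ_+|\le1$, the bracket has real part at least $c(\sigma+r)$. Then (2.12) gives $|Z_+|\le C$, and so $|wZ_+|\le C\sigma^{-2}<1$. By continuity, $|Z_+|\le C$ on all of $J$. In particular, $N$ does not vanish there.

For $Z_-$, the bracket has real part at least $c(\sigma+r)$ by Proposition 2.1(a), and we apply (2.12) backward. In case A, $Z_-=O(r^2)$ at infinity for fixed $m,n$. The initial term therefore disappears, and $|Z_-|\le C$ on $\mathbb R$. In case B, (2.13) gives $|Z_-|\le C\sigma^3$ at the right end of $J$. For $t\le t_1$ this term is multiplied by at most $e^{-c\sigma\delta}$, so again $|Z_-|\le C$.

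By (2.5), $\dot L=\frac14(X_--X_+)(X_-+X_+)-y$. Inserting $X_\pm=p\mp g+q+O(w)$, we conclude that
$$
L=\ell+O\big(\kappa(r)/\sigma^2\big),\qquad \dot L=\dot\ell+O\big(\kappa(r)/\sigma^2\big). \tag{2.14}
$$
This holds for $t\le t_1$ in both cases, and for all $t$ in case A.

*Step 3: proof of (a) and (b).* Since $\dot h=\operatorname{Re}L$, the estimate of $\ddot h$ follows from (2.10) and (2.14).

The identity $p^2=V$ reads $2y(\ell+d)=\sigma^2-\ell^2$. Differentiating it logarithmically gives
$$
\ell=\Big(1+\frac d{\ell+d}-\frac{2\sigma^2}{\sigma^2-\ell^2}\Big)\dot\ell=\frac{\dot{\mathcal E}}{\mathcal E}.
$$
It also gives $\sigma-\ell\sim(2n+1)y/\sigma$ as $y\to0$. Hence, by Stirling's formula,
$$
\lim_{y\to0}\frac E{\mathcal E}=\frac{n!^2\,\sigma^{2\sigma}\,e^{d-\sigma}}{\sigma!\,(\sigma-1)!\,(n+\frac12)^{2n+1}}=1+O(1/n).
$$
As $\int_{\mathbb R}\kappa(e^t)\sigma^{-2}\,dt=1/\sigma$, integrating the first estimate in (2.14) completes the proof of (a).

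Next, $\dot h(-\infty)=\sigma$ and $\dot h(t_\theta)=O(d/\sigma^2)$, while $-\ddot h\asymp d$ for $|t-t_\theta|\le2\delta$. Therefore
$$
t_*=t_\theta+O(\sigma^{-2}),\qquad h(t_*)=h(t_\theta)+O(d/\sigma^4). \tag{2.15}
$$
Together with (a), Lemma 2.3 and $r_\theta\asymp\sigma^2/d$, this proves (b).

*Step 4: proof of (c).* By (a) and (b), $h(t_1)\le h(t_*)-cd$ and $t_1-t_*\le3\delta$. By (2.9), $\operatorname{Re}\ell\le-cd$ for $t\ge t_1$. In case A, (2.14) then gives $\dot h\le-cd$ for $t\ge t_1$, and (c) follows.

In case B, write $y_1=r_1e^{i\theta}$ with $r_1=e^{t_1}\asymp\sigma$. From (2.2) and (2.13),
$$
\operatorname{Re}\frac{\dot F}F=\operatorname{Re}(X_--y-1)=\operatorname{Re}\ell+O(\sigma^{2/3})\le-\gamma\sigma\qquad(t\ge t_1)
$$
for some $\gamma=\gamma(\alpha)>0$. We take $\gamma$ so small that $\gamma\sigma\le\frac12r_1\cos\theta$. Then
$$
e^{-(r-s)\cos\theta/2}\le(s/r)^{\gamma\sigma}\qquad\text{for }r_1\le s\le r .
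$$
Moreover, $|F(y_1)|=|E(y_1)|\,|1+L(y_1)/y_1|\le C|E(y_1)|$. The formula
$$
E(y)=e^{y_1-y}E(y_1)+\int_{y_1}^ye^{z-y}F(z)\,dz
$$
now yields $|E(y)|\le C|E(y_1)|(r_1/r)^{\gamma\sigma}$. Thus
$$
h(t)\le h(t_*)-cd+\log C-\gamma\sigma(t-t_1).
$$
Since $d\asymp\sigma$ is large, (c) follows. ∎

**Corollary 2.5.** *Under the assumptions of Proposition 2.4, let $0<\rho\le\infty$ and set*
$$
r_0=e^{t_0}=\min(\rho,\xi_\theta),\qquad \varepsilon=|E(r_0e^{i\theta})|,\qquad a=\dot h(t_0)\in[0,\sigma),\qquad k=\min(\rho,d).
$$
*Then*
$$
h(t_0+\tau)\le h(t_0)+a\tau-ck\min(\tau^2,|\tau|)\qquad(\tau\in\mathbb R), \tag{2.16}
$$
*and $\max\{|E(y)|:y\in S_\theta,\ |y|\le\rho\}=\varepsilon$.*

*Proof.* We have $\kappa(r_0)\ge\frac14\min(r_0,\sigma^2/r_0)\ge ck$. Hence $-\ddot h\ge ck$ on $[t_0-\delta,t_0+\delta]$. By concavity, (2.16) holds whenever $t_0+\tau\le t_1$.

Let $t=t_0+\tau>t_1$, and put $\tau_*=t_*-t_0\ge0$. Combining (2.16) at $\tau_*$ with Proposition 2.4(c) and $a\ge0$, we get
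$$
h(t)-h(t_0)-a\tau\le-ck\min(\tau_*^2,\tau_*)-cd\,(t-t_*).
$$
Either $\tau_*\ge1$, or $\tau\le(1+1/\delta)(t-t_*)$. In both cases the right side is at most $-ck\tau$, with a smaller $c$. This proves (2.16).

The function $y^{-a}E(y)$ is continuous on $S_\theta$, holomorphic inside, and tends to $0$ at infinity. By (2.16) and symmetry, its modulus on the boundary is at most $\varepsilon r_0^{-a}$. The maximum principle gives $|E(y)|\le\varepsilon(|y|/r_0)^a$ on $S_\theta$. It remains to note that either $a=0$ or $r_0=\rho$. ∎

## 3. Approximation of the exponential of Hermitian and sectorial matrices

By (2.3), the approximation
$$
\exp(A)\simeq R_{m,n}(A)=\sum_{j=1}^na_j(A+\zeta_jI)^{-1}
$$
requires $n$ independent resolvents for every $m<n$. Its error is $\|E(-A)\|_2$. No constant below depends on the size of $A$.

**Theorem 3.1.** *Let $0\le m<n$, and let $A$ be Hermitian with $\operatorname{Spec}(A)\subset(-\infty,0]$. If*
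$$
2(n-m)\,\varrho(A)\le(m+n)(m+n+1),
$$
*then*
$$
\|\exp(A)-R_{m,n}(A)\|_2=\big|R_{m,n}(-\varrho(A))-e^{-\varrho(A)}\big| .
$$
*For every $\varrho>(m+n+1)(m+n+2)/(2(n-m))$, the left side exceeds the right side for some such matrix of spectral radius $\varrho$. With no condition on $\varrho(A)$, the error is at most $E(\xi_0)=(1+O(1/n))M_0$, where the implied constant is absolute.*

*Proof.* The error is the maximum of $E$ on $\operatorname{Spec}(-A)$, and this set contains $\varrho(A)$. Proposition 2.2 gives the first claim. It gives the second with $A=\operatorname{diag}(-\xi_0,-\varrho)$. The last claim is Proposition 2.4(b) with $\alpha=0$, the finitely many pairs with $n<n_0$ being absorbed in the constant. ∎

**Remark 3.2.** For $m=0$, estimate (1.1) thus holds for $n\ge2\varrho(A)-1$, whatever the parity of $n$. The exact threshold for $\varrho(A)$ is $\xi_0=n/2+1+O(1/n)$. The worst error over all spectra is $(1+O(1/n))\,2^{-n}/\sqrt{2\pi n}$.

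We now state our main result.

**Theorem 3.3.** *Let $\alpha<\pi/2$, $n\ge n_0(\alpha)$ and $0\le m<n$. Let $\theta\in[0,\alpha]$ satisfy $\cos\theta\ge(n-m)/(m+n+1)$. Let $0<\rho\le\infty$, and let $A$ be a square matrix with*
$$
W(-A)\subset S_\theta,\qquad \|A\|_2\le\rho .
$$
*Put $z_0=-\min(\rho,\xi_\theta)e^{i\theta}$ and $\varepsilon=|R_{m,n}(z_0)-e^{z_0}|$.*

(i) *If $A$ is normal, then $\|\exp(A)-R_{m,n}(A)\|_2\le\varepsilon$. Equality holds for $A=z_0I$.*

(ii) *For arbitrary $A$,*
$$
\|\exp(A)-R_{m,n}(A)\|_2\le\min\Big\{1+\sqrt2,\ 1+\frac{C_{\alpha,\theta}}{\min(\rho,\,n-m)^{1/4}}\Big\}\,\varepsilon ,
$$
*where $C_{\alpha,\theta}$ depends only on $\alpha$ and $\theta$.*

(iii) *With implied constants depending only on $\alpha$,*
$$
\xi_\theta=r_\theta+O\Big(\frac1{n-m}\Big),\qquad \varepsilon=\big(1+O(1/n)\big)\,\big|\mathcal E\big(\min(\rho,r_\theta)e^{i\theta}\big)\big| .
$$
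*For every $\rho$,*
$$
\varepsilon\le\big(1+O(1/n)\big)\,\frac{m!}{n!}\Big(\frac{n-m}{2e\cos\theta}\Big)^{n-m},
$$
*with equality when $\rho\ge r_\theta$.*

By [11], the number $1+\sqrt2$ in (ii) may be replaced by $2$.

The second bound in (ii) comes from the shape of the error, which is concentrated near one point on each side of the sector. We split the Cauchy integral into two half-plane terms, a standard device for sectorial operators (compare [2]). The additional observation is that these two terms are almost orthogonal.

We use von Neumann's inequality [21] in the following form: if $W(B)$ lies in an open half-plane $\Pi$ and $f$ is bounded and holomorphic in $\Pi$, then $\|f(B)\|_2\le\sup_\Pi|f|$.

**Lemma 3.4.** *Let $0<\theta<\pi/2$ and $k\ge2$. Let $f$ be holomorphic near $S_\theta$, with $f(y)=O(1/y)$ at infinity in $S_\theta$, and suppose that*
$$
|f(e^{\tau\pm i\theta})|\le e^{-k\min(\tau^2,|\tau|)}\qquad(\tau\in\mathbb R).
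$$
*Then $\|f(B)\|_2\le1+C_\theta k^{-1/4}$ for every matrix $B$ with $W(B)\subset S_\theta$.*

*Proof.* Here all constants depend only on $\theta$. Replacing $B$ by $B+sI$ and letting $s\downarrow0$, we may assume that $W(B)$ lies in the interior of $S_\theta$.

Put $\nu=k^{-1/2}$ and $y_\pm=e^{\pm i\theta}$. Let $\Gamma_\pm$ be the positively oriented sides of $S_\theta$. Inside the sector, $f=f_++f_-$, where
$$
f_\pm(y)=\frac1{2\pi i}\int_{\Gamma_\pm}\frac{f(z)}{z-y}\,dz .
$$
If the angular distance from $y$ to $\Gamma_\pm$ is at least $\theta$, then $|z-y|\ge(|z|+|y|)\sin(\theta/2)$ for $z\in\Gamma_\pm$. For such $y$,
$$
(1+|y|)\,|f_\pm(y)|\le C\int_{\mathbb R}(1+e^\tau)e^{-k\min(\tau^2,|\tau|)}\,d\tau\le C\nu. \tag{3.1}
$$

Consider the half-plane $\Pi_+=\{\theta-\pi<\arg y<\theta\}$. We apply (3.1) to $f_+$ where $\arg y\le0$. Where $\arg y\ge0$, we write $f_+=f-f_-$ and apply it to $f_-$. This shows that $(1+|y|)f_+$ is bounded in $\Pi_+$, and that $f_+$ extends continuously to $\partial\Pi_+\setminus\{0\}$. On this boundary,
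$$
|f_+|\le1+C\nu,\qquad |(y-y_+)f_+|\le C\nu,
$$
because $|e^\tau-1|e^{-k\min(\tau^2,|\tau|)}\le C\nu$. The maximum principle extends both bounds to $\Pi_+$. The function $f_-$ is treated symmetrically. By von Neumann's inequality, the matrices $T_\pm=f_\pm(B)$ satisfy
$$
\|T_\pm\|_2\le1+C\nu,\qquad \|(B-y_\pm I)T_\pm\|_2\le C\nu .
$$

Let $G=ie^{-i\theta}(B-y_+I)$ and $H=(G+G^*)/2$. Since $W(B)\subset\Pi_+$, the matrix $H$ is positive semidefinite. In norm,
$$
GT_+=O(\nu),\qquad GT_-=2\sin\theta\,e^{-i\theta}\,T_-+O(\nu). \tag{3.2}
$$
Hence $T_+^*HT_+=O(\nu)$ and $T_-^*HT_-=O(1)$. The Cauchy–Schwarz inequality for $H$ gives $T_+^*HT_-=O(\sqrt\nu)$, and therefore
$$
T_+^*GT_-=2T_+^*HT_--(GT_+)^*T_-=O(\sqrt\nu).
$$
By (3.2), $T_+^*T_-=O(\sqrt\nu)$. As $T_\pm$ commute with $G$, the same argument applies to the adjoints and gives $T_+T_-^*=O(\sqrt\nu)$.

Finally,
$$
\|T_++T_-\|_2^2\le\|T_+^*T_++T_-^*T_-\|_2+2\|T_+^*T_-\|_2,
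$$
and
$$
\|T_+^*T_++T_-^*T_-\|_2=\left\|\begin{pmatrix}T_+T_+^*&T_+T_-^*\\ T_-T_+^*&T_-T_-^*\end{pmatrix}\right\|_2\le\max_\pm\|T_\pm\|_2^2+\|T_+T_-^*\|_2 .
$$
Thus $\|f(B)\|_2^2\le1+C\sqrt\nu$. ∎

*Proof of Theorem 3.3.* The set $W(-A)$ is contained in $\{y\in S_\theta:|y|\le\rho\}$. Corollary 2.5 gives (i), and with (1.2) it gives the first bound in (ii).

Part (iii) follows from Proposition 2.4. Indeed, $\min(\rho,\xi_\theta)$ and $\min(\rho,r_\theta)$ either coincide or both lie between $r_\theta$ and $\xi_\theta$. On that interval $h$ is monotone and, by (2.15), varies by $O(1/n)$.

It remains to prove the second bound in (ii). If $\theta=0$, then $A$ is Hermitian and (i) applies. Let $\theta>0$, and let $k'=ck$ be the coefficient in (2.16). If $k'<4$, the claim follows from the first bound by enlarging $C_{\alpha,\theta}$.

Assume $k'\ge4$. With the notation of Corollary 2.5, set
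$$
a_0=\lfloor a\rfloor,\qquad f(y)=e^{-1/(2k')}\,\varepsilon^{-1}\,y^{-a_0}E(r_0y),\qquad B=-A/r_0 .
$$
The function $f$ is holomorphic near $S_\theta$, because $E$ has no pole there and vanishes to order $\sigma>a_0$ at $0$. It is $O(1/y)$ at infinity, because $d\ge1$. Moreover,
$$
(a-a_0)\tau\le|\tau|\le\frac{k'}2\min(\tau^2,|\tau|)+\frac1{2k'} .
$$
So (2.16) shows that Lemma 3.4 applies to $f$ with parameter $k'/2$. Now
$$
E(-A)=e^{1/(2k')}\,\varepsilon\,B^{a_0}f(B).
$$
If $a_0>0$, then $r_0=\rho$ and $\|B\|_2\le1$. In all cases,
$$
\|E(-A)\|_2\le e^{1/(2k')}\big(1+C_\theta(k'/2)^{-1/4}\big)\,\varepsilon,
$$
which proves (ii). ∎

**Remark 3.5.** For $m=0$, the admissible angles are only of order $n^{-1/2}$. By Proposition 2.1(b), a bound valid for all $\rho$ on a fixed sector of positive angle needs a numerator degree proportional to $n$. We do not treat bounded $\rho$ in non-admissible sectors.

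## 4. Efficiency and choice of the numerator

Fix $\theta\in[0,\pi/2)$. Let $e_{m,n}$ be the supremum of $\|\exp(A)-R_{m,n}(A)\|_2$ over all square matrices with $W(-A)\subset S_\theta$. Let $e^{\rm nor}_{m,n}$ be the supremum over the normal ones. Both are set to $+\infty$ if $D$ has a root in $S_\theta$. Constants in this section may depend on $\theta$.

For $\beta=m/n$ and $m\ge1$, Stirling's formula gives
$$
M_\theta=\big(1+O(1/m)\big)\sqrt\beta\,e^{n\Phi(\beta)},\qquad \Phi(\beta)=\beta\log\beta+(1-\beta)\log\frac{1-\beta}{2\cos\theta}. \tag{4.1}
$$
We also have $M_\theta\ge c\,n^{-1/2}e^{n\Phi(\beta)}$ for all $0\le m<n$.

**Corollary 4.1.** *Let $n\to\infty$ and $m/n\to\beta\in(0,1)$. If $\cos\theta>\frac{1-\beta}{1+\beta}$, then $e_{m,n}\sim M_\theta$ and*
$$
e_{m,n}^{1/n}\longrightarrow\beta^\beta\Big(\frac{1-\beta}{2\cos\theta}\Big)^{1-\beta}<1 .
$$
*If $\cos\theta<\frac{1-\beta}{1+\beta}$, then $e_{m,n}=+\infty$ for large $n$.*

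*Proof.* We have $d\to\infty$ and $d/\sigma\to(1-\beta)/(1+\beta)$. In the first case, apply Theorem 3.3 with $\rho=\infty$, and then (4.1). The limit is less than $1$ because $(1-\beta)/(2\cos\theta)<(1+\beta)/2<1$. In the second case, apply Proposition 2.1(b). ∎

This determines the critical angle and the exact rate in the convergence problem studied in [18]. For instance, when $m\sim n/3$, the convergence is geometric in every sector of half-angle $\theta<\pi/3$, with rate $\frac13(\cos\theta)^{-2/3}$.

**Theorem 4.2.** *For fixed $\theta\in[0,\pi/2)$, as $n\to\infty$,*
$$
\min_{m\ge0}e^{\rm nor}_{m,n}=\frac{1+O(1/n)}{(1+2\cos\theta)^{n+1/2}},\qquad \min_{m\ge0}e_{m,n}=\frac{1+O(n^{-1/4})}{(1+2\cos\theta)^{n+1/2}} .
$$
*Both estimates also hold with the minimum replaced by the value at an integer $m$ nearest to $n/(1+2\cos\theta)$.*

*Proof.* We have $\Phi''\ge4$. The minimum of $\Phi$ is attained at $\beta_*=1/(1+2\cos\theta)$ and equals $\log\beta_*$.

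Let $m$ be an integer nearest to $n\beta_*$. Then $d\asymp n$ and $d/\sigma\to\cos\theta/(1+\cos\theta)$, so $\theta$ is admissible for large $n$. By (4.1), $M_\theta=(1+O(1/n))\beta_*^{n+1/2}$. Theorem 3.3 gives both estimates for this $m$.

Since $e_{m,n}\ge e^{\rm nor}_{m,n}$, it remains to bound $e^{\rm nor}_{m,n}$ from below for every $m$. If $m\ge n$, the behavior at $-\infty$ shows that it is at least $1$.

Suppose that $m<n$ and that $\theta$ is admissible. Then $e^{\rm nor}_{m,n}=(1+O(1/n))M_\theta$. If $|\beta-\beta_*|\le\beta_*/2$, formula (4.1) gives
$$
\log\frac{M_\theta}{\beta_*^{n+1/2}}\ge2n(\beta-\beta_*)^2-C|\beta-\beta_*|-\frac Cn\ge-\frac{C'}n .
$$
For the other values of $\beta$, this ratio is exponentially large.

Suppose finally that $m<n$ and that $\theta$ is not admissible, which forces $\theta>0$. Then
$$
\beta<\frac{1-\cos\theta}{1+\cos\theta}<\beta_*,
$$
so $\Phi(\beta)\ge\log\beta_*+c_0$ for some $c_0=c_0(\theta)>0$. Choose $b>0$ with $\log(1+b/\cos\theta)=c_0/2$.

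If $d/\sigma\ge\cos\theta+b$, the error is infinite for large $n$, by Proposition 2.1(b). Otherwise, apply Theorem 3.3 with the admissible angle $\theta'=\arccos(d/\sigma)<\theta$. It gives
$$
e^{\rm nor}_{m,n}\ge\tfrac12M_{\theta'}\ge\tfrac12e^{-nc_0/2}M_\theta\ge c\,n^{-1/2}e^{nc_0/2}\beta_*^n,
$$
which exceeds $\beta_*^{n+1/2}$ for large $n$. ∎

For Hermitian matrices, taking $m\approx n/3$ instead of $m=0$ keeps the same number of linear systems. It enlarges the range of the endpoint estimate from $\varrho(A)\approx n/2$ to $\varrho(A)\approx4n/3$. It also lowers the worst error from about $2^{-n}/\sqrt{2\pi n}$ to about $3^{-n-1/2}$.

All our estimates concern the truncation error in exact arithmetic. The coefficients in (2.3) can be large, so rounding errors must be controlled separately, as is done for $m=0$ in [8, Section 4]; see also [5] for the effect of inaccurate partial fraction coefficients and [10] for subdiagonal approximants in floating-point arithmetic.

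## References

[1] W. J. Cody, G. Meinardus and R. S. Varga, Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems, *J. Approx. Theory* 2 (1969), 50–65.

[2] M. Crouzeix and B. Delyon, Some estimates for analytic functions of strip or sectorial operators, *Arch. Math.* 81 (2003), 559–566.

[3] M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* 38 (2017), 649–655.

[4] K. A. Driver and N. M. Temme, Zero and pole distribution of diagonal Padé approximants to the exponential function, *Quaest. Math.* 22 (1999), 7–17.

[5] M. Pusa, Correction to partial fraction decomposition coefficients for Chebyshev rational approximation on the negative real axis, arXiv:1206.2880.

[6] E. Gallopoulos and Y. Saad, Efficient solution of parabolic equations by Krylov approximation methods, *SIAM J. Sci. Statist. Comput.* 13 (1992), 1236–1264.

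[7] A. A. Gonchar and E. A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, *Math. USSR-Sb.* 62 (1989), 305–348.

[8] F. Hecht, S.-M. Kaber, L. Perrin, A. Plagne and J. Salomon, Parallel approximation of the exponential of Hermitian matrices, arXiv:2306.16778.

[9] E. Hille, *Ordinary Differential Equations in the Complex Domain*, Wiley, 1976.

[10] S. Güttel and Y. Nakatsukasa, Scaled and squared subdiagonal Padé approximation for the matrix exponential, *SIAM J. Matrix Anal. Appl.* 37 (2016), 145–170.

[11] E. Lorist and F. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841.

[12] C. Moler and C. Van Loan, Nineteen dubious ways to compute the exponential of a matrix, twenty-five years later, *SIAM Rev.* 45 (2003), 3–49.

[13] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.

[14] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

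[15] M. Putinar and G. Tsikalas, A general framework for universal bounds on the analytic functional calculus, arXiv:2611.01503.

[16] E. B. Saff and R. S. Varga, On the zeros and poles of Padé approximants to $e^z$, *Numer. Math.* 25 (1975), 1–14.

[17] E. B. Saff and R. S. Varga, On the zeros and poles of Padé approximants to $e^z$. III, *Numer. Math.* 30 (1978), 241–266.

[18] E. B. Saff, R. S. Varga and W.-C. Ni, Geometric convergence of rational approximations to $e^{-z}$ in infinite sectors, *Numer. Math.* 26 (1976), 211–225.

[19] A. Schönhage, Zur rationalen Approximierbarkeit von $e^{-x}$ über $[0,\infty)$, *J. Approx. Theory* 7 (1973), 395–398.

[20] F. Xue and T. Zhang, Convergence of repeated-pole rational approximation of the exponential on infinite sectors, arXiv:2610.09251.

[21] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, *Math. Nachr.* 4 (1951), 258–281.
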